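# A Necessary and Sufficient Condition for Strong Consistency of Reverse Diffusion Sequential Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly when the Reverse Diffusion Sequential Monte Carlo (RDSMC) sampler of Wu, Han, Naesseth and Cunningham converges almost surely. Their theorem imposes compact support and boundedness conditions in order to bound the importance weights. We replace these by the finiteness of one explicit integral per step. When the integrals are finite, the weighted sample and the normalization constant estimate converge almost surely, however runs of different sizes are coupled. When one is infinite, both fail to converge along independent runs. The criterion allows weights with no moment of order above one, and a fractional version characterizes polynomial decay of the failure probability. We also construct one coupling under which the strong law holds for every integrable test function with no moment condition. For Gaussian mixtures and logistic regression posteriors, the default inner proposal violates the criterion at high noise, whereas a Gaussian reference proposal with clipped scores satisfies it on a fine enough grid.

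## 1 Introduction

Many inference problems require samples from a density known only up to a constant, together with an estimate of that constant. Diffusion Monte Carlo samplers approach this task by running a denoising diffusion whose score is estimated during sampling [2]. Their output is biased, because neither the score nor the dynamics is exact.

Wu et al. [1] correct this bias with sequential Monte Carlo (SMC). Their sampler, RDSMC, reuses each score computation to estimate a marginal density, and resamples according to these estimates. They prove that its weighted sample converges setwise with probability one and that its normalization constant estimate is unbiased. The hypotheses include a compact state space and bounded ratios of successive marginal estimates, which do not fit Gaussian proposals and noisy inner estimators.

General SMC theory only partly closes this gap. Convergence in probability needs just integrability [5, 10]. The almost sure results we know of require bounded weights or uniform bounds on their higher moments [3, 4, 5], and Rohrbach and Jack [5] show by example that some condition is needed. We know of no earlier necessary and sufficient condition.

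Our contributions are the following:

- We give a necessary and sufficient condition for almost sure convergence of RDSMC. The same condition is equivalent to an $N^{-1/2}$ rate for the mean absolute error of the normalization constant estimate.
- We characterize polynomial rates for the failure probability by fractional moments of the same quantities.
- We couple the runs for all $N$ so that the strong law holds for every integrable test function, without the compactness, boundedness or schedule hypotheses of [1].
- We evaluate the criterion on two target families studied in [1] and show that it depends on the inner proposal.

## 2 Background

**RDSMC.** Let $\pi=\tilde\pi/Z$ be a probability density on $\mathbb R^d$. The discretized forward diffusion is a Markov chain $x_0,\dots,x_T$ with $x_0\sim\pi$ and nondegenerate Gaussian transitions $\pi(x_{t+1}\mid x_t)$. For $t\ge1$ we have $x_t\mid x_0\sim\mathcal N(\alpha_tx_0,\sigma_t^2I)$ with $\alpha_t,\sigma_t>0$. Write $\pi_t$ for the density of $x_t$ and $\pi(x_t\mid x_{t+1})$ for the exact reverse kernel.

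An inner sampler draws $u_t\sim q(\cdot\mid x_t)$. It returns a score estimate $s_t(x_t,u_t)$ and a marginal estimate $\hat\pi_t(x_t,u_t)$, with $\hat\pi_0=\tilde\pi$. RDSMC starts $N$ particles from a density $q(x_T)$. At each later step it resamples multinomially and proposes from

$$q(x_t\mid x_{t+1},u_{t+1})=\mathcal N\big(x_t\mid x_{t+1}-[f_{t+1}x_{t+1}-g_{t+1}^2s_{t+1}]\delta,\ g_{t+1}^2\delta I\big),$$

where $f_t$ and $g_t>0$ are the diffusion coefficients and $\delta=1/T$. The weights are

$$w_T=\frac{\hat\pi_T}{q(x_T)},\qquad w_t=\frac{\hat\pi_t\,\pi(x_{t+1}\mid x_t)}{\hat\pi_{t+1}\,q(x_t\mid x_{t+1},u_{t+1})},$$

and the outputs are

$$\mathbb P_N=\frac{\sum_iw_0^{(i)}\delta_{x_0^{(i)}}}{\sum_iw_0^{(i)}},\qquad \hat Z_N=\prod_{t=0}^T\frac1N\sum_{i=1}^Nw_t^{(i)}.$$

Throughout we assume only positivity and the unbiasedness on which the method is built.

**Assumption 1.** The functions $\tilde\pi$, $q(x_T)$ and $\hat\pi_t$ are positive and finite, and $\mathbb E[\hat\pi_t(x_t,u_t)\mid x_t]=Z\pi_t(x_t)$.

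The score estimate may be any measurable function.

**Almost sure convergence.** The algorithm specifies the law of a run for each $N$. An almost sure statement also involves a joint law, or *coupling*, of these runs. By the Borel–Cantelli lemmas, three properties are equivalent: convergence under every coupling, convergence along independent runs, and summability of the deviation probabilities. The bounded-weight argument of [1] gives convergence in this sense. For averages of i.i.d. variables it holds exactly when the variance is finite [6, 7].

## 3 Method

In §3.1 we isolate the part of each weight that governs convergence. In §3.2 we construct a coupling across particle sizes, and in §3.3 we state the guarantee.

**Notation.** Let $\Pi$ be the law of $(x_{0:T},u_{0:T})$ under which $x_{0:T}$ is the forward chain and the $u_t\sim q(\cdot\mid x_t)$ are conditionally independent. Put $W_t=\hat\pi_t/(Z\pi_t)$.

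### 3.1 Reduced weights

Define

$$\rho_T=\frac{\pi_T(x_T)}{q(x_T)},\qquad \rho_t=\frac1{W_{t+1}}\,\frac{\pi(x_t\mid x_{t+1})}{q(x_t\mid x_{t+1},u_{t+1})},\qquad V_t=\mathbb E_\Pi\,\rho_t. \tag{1}$$

*Observation 1.* Bayes' rule gives $w_t=\rho_tW_t$ for $t<T$, and $w_T=Z\rho_TW_T$. Thus $\rho_t$ is the average of $w_t$ over $u_t$, up to a constant. In particular, bounded weights imply $V_t<\infty$.

*Observation 2.* We have $V_T=1+\chi^2(\pi_T\|q)$, and for $t<T$, integrating over $x_t$ gives

$$V_t=\mathbb E_\Pi\left[\frac{1+\chi^2\big(\pi(\cdot\mid x_{t+1})\,\|\,q(\cdot\mid x_{t+1},u_{t+1})\big)}{W_{t+1}}\right].$$

The marginal estimate enters only through its reciprocal. The sum $\sum_t(V_t-1)$ is the value of the usual asymptotic variance formula for $\hat Z_N/Z$ [11].

### 3.2 Nested runs

Draw an infinite i.i.d. sequence of initial particles. Give every particle, before the last step, children born at the points of an independent Poisson process on $(0,\infty)$ whose rate is the particle's weight. Each child draws its position and auxiliary variable independently from the proposal.

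Run $N$ takes the first $N$ initial particles. At each step it keeps the $N$ earliest children of its current population. By superposition of Poisson processes, their parents are independent draws with probabilities proportional to the weights. Each run therefore has exactly the law of RDSMC. We call these *nested runs*.

### 3.3 RDSMC: a sharp theoretical guarantee

**Theorem 1 (Informal).** *Under Assumption 1, $\hat Z_N$ is unbiased, and nested runs converge almost surely for every $\pi$-integrable test function. Moreover, the following are equivalent:*

1. *$V_t<\infty$ for every $t$.*
2. *$\mathbb P_N(A)\to\pi(A)$ almost surely, for every set $A$ and every coupling.*
3. *$\hat Z_N\to Z$ almost surely, for every coupling.*
4. *$\mathbb E|\hat Z_N-Z|=O(N^{-1/2})$.*

Appendix A contains the formal statement, which includes rates, and the proof.

By Observation 1, the theorem contains the bounded-weight guarantee of [1]. It also covers cases beyond any condition on higher moments of the weights. Take an instance with all $V_t$ finite. Multiply each $\hat\pi_t$, $t\ge1$, by an independent mean-one variable that is at least $1/2$ and has no moment of order above one. The weights $w_t$, $t\geq1$, then have no such moments either, while each $V_t$ at most doubles.

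This example shows the main difficulty. A single overestimate can capture almost the whole population at a resampling step. Its descendants then have their weights divided by that estimate, which leaves few useful particles. We show that the resulting failure probabilities are summable, although $W_t$ has only a first moment. The proof relies on the unbiasedness in Assumption 1. For general SMC, finite asymptotic variance does not imply almost sure convergence (Appendix B).

## 4 Related works

**Laws of large numbers for SMC.** Unbiasedness and convergence in probability under integrability alone are known [5, 10, 11]. For almost sure convergence, [1] uses the bounded-weight result in [3, Proposition 11.4]. Mbalawata and Särkkä [4] allow unbounded weights with uniformly bounded conditional fourth moments. The closest work is by Rohrbach and Jack [5], who treat random weights under uniform moment bounds and construct an SMC algorithm that converges in probability but not almost surely. For RDSMC we locate the exact boundary between these behaviors. Our result is an analogue of the Hsu–Robbins–Erdős and Baum–Katz theorems [6, 7, 8].

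**Error bounds for twisted and diffusion-based SMC.** Reciprocals of look-ahead weights appear in the asymptotic variance of auxiliary particle filters [12]. Golowich et al. [13] bound the sampling error using $\chi^2$ divergences, without controlling the variance of $\hat Z_N$. Our elementary upper bound (2) below is of that type, and the converse is the new part. Strasman et al. [14] and Young et al. [15] give error bounds for other combinations of diffusions and SMC.

**Proof techniques.** The pinned systems in our proof are the conditional SMC of Andrieu, Doucet and Holenstein [16] and the doubly conditional SMC of Andrieu, Lee and Vihola [17]. We use them as spines are used for branching processes [18]. Cąkała, Miasojedow and Niemiro [19] build particle filters on Poisson forests with random population sizes. Our nested runs cut such a forest at random times to obtain exact multinomial resampling.

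## 5 Examples

We apply the criterion when the inner sampler is annealed importance sampling (AIS) [9]. Given $x_t=x$ and an initial proposal $q_0(\cdot\mid x)$, put

$$\omega(v)=\tilde\pi(v)\,\mathcal N(x\mid\alpha_tv,\sigma_t^2I)\big/q_0(v\mid x).$$

AIS draws $v_1\sim q_0$ and $v_{j+1}\sim K_j(v_j,\cdot)$, where $K_j$ preserves $q_j\propto q_0\omega^{j/n}$. The estimate $\hat\pi_t$ averages $M$ independent copies of $\prod_{j=1}^n\omega(v_j)^{1/n}$. The case $n=1$ is importance sampling. Both propositions below hold for every $M$ and all such kernels, and are proved in Appendix C.

### 5.1 The default inner proposal

The default in [1] is $q_0=\mathcal N(x/\alpha_t,\sigma_t^2\alpha_t^{-2}I)$.

**Proposition 1.** *Suppose $\tilde\pi(v)\le Ce^{-|v|^2/(2\tau^2)}$ and the default proposal is used. Let $\theta\in(0,1]$ and $t\ge1$. If $\sigma_t^2/\alpha_t^2>(1+1/\theta)\,n\tau^2$, then $\mathbb E_\Pi\rho_{t-1}^\theta=\infty$.*

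For the Gaussian mixtures of [1] we may take $\tau^2=1.4$. The variance-preserving schedule with the common values $b_{\min}=0.1$, $b_{\max}=20$ [20] has $\sigma_T^2/\alpha_T^2=e^{10.05}-1>23000$. With $n\le50$, the proposition applies to $\theta=1/300$. By Theorem 2 in Appendix A, independent runs do not converge almost surely, and $\Pr(\hat Z_N>2Z)$ is not even $O(N^{-0.004})$.

This concerns resampling at every step, as in Algorithm 1 of [1]. The main experiments there delay resampling until the noise is lower.

### 5.2 A Gaussian reference proposal

Call $h$ *subquadratic* if $\sup_x(|h(x)|-\varepsilon|x|^2)<\infty$ for every $\varepsilon>0$. Consider targets

$$\tilde\pi(x)=\exp\{-\tfrac12x^\top\Sigma^{-1}x+h(x)\}$$

with $\Sigma\succ0$ and $h$ subquadratic. They include finite Gaussian mixtures with common covariance and logistic regression posteriors with Gaussian priors. Let $q_0(\cdot\mid x)$ be the denoising posterior under the prior $\mathcal N(0,\Sigma)$. Proposals of this kind, and score clipping, are mentioned as options in [1, Appendix B].

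**Proposition 2.** *Use this proposal, the base $q(x_T)=\mathcal N(0,I)$, and the variance-preserving schedule $g_t^2=-2f_t=b_{\min}+(b_{\max}-b_{\min})t/T$. Suppose $\alpha_T^2\Sigma+\sigma_T^2I\prec2I$ and $|s_t(x,u)|\le s_{\max}(1+|x|)$. There is $T_0=T_0(\Sigma,s_{\max},b_{\max})$ such that all $V_t$ are finite whenever $T\ge T_0$, for every $n\geq1$.*

## 6 Discussion

Almost sure convergence of RDSMC is decided by the integrals $V_t$. They penalize underestimates of the marginal densities and mismatch of the reverse kernels. The upper tails of the marginal estimates play no role. For the targets in §5, adding inner samples cannot make an infinite $V_t$ finite, but changing the inner proposal can.

**Limitations and future work.** We treat multinomial resampling at every step, and systematic or adaptive resampling would need further arguments. The rate characterization covers $\theta\le1$. The results are for fixed $T$ and $d$, and Proposition 2 proves finiteness of $V_t$ without bounding its growth in the dimension.

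## References

[1] L. Wu, Y. Han, C. A. Naesseth, J. P. Cunningham. Reverse diffusion sequential Monte Carlo samplers. *NeurIPS*, 2025. arXiv:2508.05926.

[2] X. Huang, H. Dong, Y. Hao, Y.-A. Ma, T. Zhang. Reverse diffusion Monte Carlo. arXiv:2307.02037.

[3] N. Chopin, O. Papaspiliopoulos. *An Introduction to Sequential Monte Carlo*. Springer, 2020.

[4] I. S. Mbalawata, S. Särkkä. Moment conditions for convergence of particle filters with unbounded importance weights. arXiv:1403.6585.

[5] P. B. Rohrbach, R. L. Jack. Convergence of random-weight sequential Monte Carlo methods. arXiv:2208.12108.

[6] P. L. Hsu, H. Robbins. Complete convergence and the law of large numbers. *Proc. Natl. Acad. Sci.* 33, 1947.

[7] P. Erdős. On a theorem of Hsu and Robbins. *Ann. Math. Statist.* 20, 1949.

[8] L. E. Baum, M. Katz. Convergence rates in the law of large numbers. *Trans. Amer. Math. Soc.* 120, 1965.

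[9] R. M. Neal. Annealed importance sampling. *Stat. Comput.* 11, 2001.

[10] R. Douc, E. Moulines. Limit theorems for weighted samples with applications to sequential Monte Carlo methods. *Ann. Statist.* 36, 2008.

[11] P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.

[12] R. Douc, E. Moulines, J. Olsson. On the auxiliary particle filter. arXiv:0709.3448.

[13] N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster, A. Krishnamurthy. Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887.

[14] S. Strasman, G. Victorino Cardoso, S. Le Corff, V. Lemaire, A. Ocello. Theoretical guarantees for SMC-guided diffusion sampling. arXiv:2607.04780.

[15] J. M. Young, P. Cordero-Encinar, S. Reich, A. Duncan, O. D. Akyildiz. Diffusion path samplers via sequential Monte Carlo. arXiv:2601.21951.

[16] C. Andrieu, A. Doucet, R. Holenstein. Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. B* 72, 2010.

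[17] C. Andrieu, A. Lee, M. Vihola. Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli* 24, 2018.

[18] R. Lyons, R. Pemantle, Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Ann. Probab.* 23, 1995.

[19] T. Cąkała, B. Miasojedow, W. Niemiro. Particle MCMC with Poisson resampling: parallelization and continuous time models. arXiv:1707.01660.

[20] Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

[21] Y. S. Chow, H. Teicher. *Probability Theory*, 3rd ed. Springer, 1997.

## A Theoretical guarantees of RDSMC

**Theorem 2.** *Let Assumption 1 hold.*

**(I)** *For all $N\ge1$ and $\varphi\in L^1(\pi)$, $\mathbb E[\hat Z_N\mathbb P_N(\varphi)]=Z\pi(\varphi)$. Along nested runs, $\hat Z_N\to Z$ and $\mathbb P_N(\varphi)\to\pi(\varphi)$ almost surely.*

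**(II)** *For each $\theta\in(0,1]$, the following are equivalent:*

- *(a) $\mathbb E_\Pi\rho_t^\theta<\infty$ for all $t$.*
- *(b) $\sum_NN^{\theta-1}\Pr(|\mathbb P_N(A)-\pi(A)|>\varepsilon)<\infty$ for all Borel $A$ and $\varepsilon>0$.*
- *(c) $\sum_NN^{\theta-1}\Pr(|\hat Z_N-Z|>\varepsilon)<\infty$ for all $\varepsilon>0$.*

*If (a) fails, then $\sum_NN^{\theta-1}\Pr(\hat Z_N>bZ)=\infty$ for every $b\ge1$.*

**(III)** *If all $V_t$ are finite, then under every coupling $\hat Z_N\to Z$ and, for each Borel $A$, $\mathbb P_N(A)\to\pi(A)$ almost surely. Moreover,*

$$\mathbb E|\hat Z_N/Z-1|\le N^{-1/2}\sum_{t=0}^T\sqrt{V_t-1}. \tag{2}$$

*If some $V_t$ is infinite, then $\sqrt N\,\mathbb E|\hat Z_N-Z|\to\infty$. In that case there is a Borel set $A$ such that, along independent runs, almost surely $\limsup_N\mathbb P_N(A)>\pi(A)$ and $\limsup_N\hat Z_N=\infty$.*

We prove (I) in §A.1–A.2, (II) in §A.3–A.5, and (III) in §A.6.

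### A.1 Setup and unbiasedness

Rescale $\tilde\pi$ so that $Z=1$. **In the rest of this appendix, subscripts $j,k,l,r$ count levels, where level $k$ is diffusion step $T-k$.** A path is $y=(X_0,U_0,\dots,X_T,U_T)$, with $X_k=x_{T-k}$ and $U_k=u_{T-k}$. Its prefix through level $k$ is $y_k$, and $y_{-1}$ is empty. Put $\mathcal H_k=\sigma(y_{k-1},X_k)$ and $W_{-1}=1$. Note that $W_T=1$ in this indexing.

Let $Q_k$ and $P_k$ be the kernels that extend $y_{k-1}$ to $y_k$ under the proposal and under $\Pi$. The function $\rho_k$ is $\mathcal H_k$-measurable, and

$$w_k=\rho_kW_k,\qquad \mathbb E_\Pi[W_k\mid\mathcal H_k]=1,\qquad P_k=W_{k-1}\rho_k\,Q_k. \tag{3}$$

Set $\Lambda_{-1}=2$ and $\Lambda_k=\max(\Lambda_{k-1},\rho_k,w_k)$. For $\theta\le1$, Jensen's inequality and (3) give $\mathbb E_\Pi w_k^\theta\le\mathbb E_\Pi\rho_k^\theta$. Hence

$$\mathbb E_\Pi\rho_l^\theta<\infty\ \text{ for all } l\le k\quad\Longrightarrow\quad\mathbb E_\Pi\Lambda_k^\theta<\infty. \tag{4}$$

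Identify each particle with its ancestral path $y_k^i$, and let $\mathcal F_k$ be the history of the run through level $k$. Define

$$S_k=\prod_{l=0}^k\frac1N\sum_iw_l(y_l^i),\qquad a_k=\frac{S_{k-1}\rho_k}N,\qquad \mu_k=\sum_ia_k(y_k^i)\,\delta_{y_k^i},\qquad m_k=\mu_k(1).$$

Set $S_{-1}=a_{-1}=m_{-1}=1$, and let $\mu_{-1}$ be the unit mass at the empty path. Then $S_k=\mu_k(W_k)$, $\hat Z_N=m_T$, and $\hat Z_N\mathbb P_N(\varphi)=\mu_T(\varphi(X_T))$.

Given $\mathcal F_{k-1}$, the level-$k$ particles are i.i.d. with law

$$\nu_k=S_{k-1}^{-1}\int\mu_{k-1}(dz)\,W_{k-1}(z)\,Q_k(z,\cdot).$$

By (3),

$$N\,a_k(z)\,\nu_k(dz)=\mu_{k-1}P_k(dz). \tag{5}$$

This identity holds separately for the contribution of each parent. It gives $\mathbb E[\mu_kf\mid\mathcal F_{k-1}]=\mu_{k-1}P_kf$. Consequently $\mathbb E\mu_kf=\Pi f$ for nonnegative or $\Pi$-integrable $f$, which proves unbiasedness. It also shows that $\mathbb ES_k=1$ and that $(m_k)$ is a martingale.

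### A.2 The strong law for nested runs

Let $\eta_k=w_0\cdots w_{k-1}\,Q_0\otimes\cdots\otimes Q_k$. By (3), $\eta_k(\rho_kf)=\Pi f$ for functions $f$ of level-$k$ paths. Thus $\eta_k(w_k)=1$, and each $\eta_k$ is a probability measure.

Fix $f\ge0$ with $\eta_kf<\infty$, and $c\in(0,\infty)^k$. Consider the level-$k$ descendants of initial particle $i$ whose lineage has birth time at most $c_l$ at each level $l=1,\dots,k$. Let $Y^i(f;c)$ be the sum of $f$ over them. These variables are i.i.d. in $i$, with mean $c_1\cdots c_k\,\eta_kf$.

Apply Kolmogorov's strong law at every rational $c$. Since $Y^i$ is monotone in $c$ and its mean is continuous, almost surely

$$\frac1N\sum_{i\le N}Y^i(f;c^N)\to c_1\cdots c_k\,\eta_kf\quad\text{for every sequence } c^N\to c\in(0,\infty)^k. \tag{6}$$

Let $\beta_l^N$ be the birth time of the last particle kept at level $l$ in run $N$. Ties have probability zero, so

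$$\sum_if(y_k^i)=\sum_{i\le N}Y^i(f;\beta_1^N,\dots,\beta_k^N).$$

Suppose $\beta_l^N\to1$ for $1\le l<k$. By (6) with $f=1$, the level-$(k-1)$ population has $(1\pm\varepsilon+o(1))N$ children born by time $1\pm\varepsilon$. Hence $\beta_k^N\to1$. By induction and (6),

$$\frac1N\sum_if(y_k^i)\to\eta_kf\quad\text{almost surely}. \tag{7}$$

Truncation extends (7) to $f\geq0$ with $\eta_kf=\infty$. Taking $f=w_k$, and then $f=w_T\varphi^\pm(X_T)$, completes the proof of (I).

### A.3 Pinned particle systems

Let $N\ge2$. Under $\mathbb E^y$, one particle at each level $l$ is fixed to be $y_l$. The others, called *free*, are drawn independently from $\nu_l$, which is computed from all $N$ particles of the previous level. For a second path $y'$ with $y'_r=y_r$, the system $\mathbb E^{y,y',r}$ also fixes a second particle to be $y'_l$ at each level $l>r$.

Let $\mu_l'$ be the part of $\mu_l$ carried by free particles, with $\mu'_{-1}=0$, and put $S_l'=\mu_l'(W_l)$. In either system, (5) and $P_lW_l=1$ give

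$$\mathbb E[S_l'\mid\mathcal F_{l-1}]=\mathbb E[\mu_l'(1)\mid\mathcal F_{l-1}]\le m_{l-1}. \tag{8}$$

**Lemma 1.** *Let $F\ge0$ be a function of a level-$k$ path that may also depend on the unordered populations at levels $0,\dots,k$. Then*

$$\mathbb E\,\mu_k(F)=\int\Pi(dy)\,\mathbb E^yF(y_k), \tag{9}$$

$$\mathbb E^y\mu_k'(F)\le\sum_{r=-1}^{k-1}\int\Pi(dy'\mid y_r)\,\mathbb E^{y,y',r}\big[a_r(y_r)F(y_k')\big], \tag{10}$$

$$\max(\mathbb E^ym_k,\ \mathbb E^yS_k)\le(1+\Lambda_k(y)/N)^{k+1}. \tag{11}$$

**Proof.** For a level-$(k-1)$ path $z$, draw one free level-$k$ particle from $P_k(z,\cdot)$ and the other free particles from $\nu_k$. Let $\bar F(z)$ be the conditional mean of $F$, given $\mathcal F_{k-1}$, evaluated at that particle.

In the unpinned system, exchangeability and (5) give $\mathbb E[\mu_k(F)\mid\mathcal F_{k-1}]=\mu_{k-1}(\bar F)$. Induction on $k$ proves (9).

Under $\mathbb E^y$, the same calculation gives

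$$\mathbb E^y[\mu_k'(F)\mid\mathcal F_{k-1}]=\tfrac{N-1}N\big[a_{k-1}(y_{k-1})\bar F(y_{k-1})+\mu_{k-1}'(\bar F)\big].$$

The first term yields the summand $r=k-1$ in (10). Induction applied to the second yields the remaining summands.

By (8), the conditional means of $m_k$ and $S_k$ under $\mathbb E^y$ are both at most $m_{k-1}+S_{k-1}\Lambda_k(y)/N$. This gives (11). ∎

### A.4 Sufficiency in (II)

Assume (a). Define

$$\psi(s)=\min(1,s)^2,\qquad G_k=\{m_l\le2\text{ and }S_l\ge\tfrac12\text{ for all }l\le k\},\qquad L_k=\mathbb E[\mu_k(\psi(a_k))\mid\mathcal F_{k-1}].$$

The event $G_{-1}$ is the whole space. In this subsection $C$ denotes constants depending only on $T$ and $\theta$.

**Lemma 2.** *For $0\le f\le1$ and $\varepsilon>0$, on $G_{k-1}$,*

$$\Pr\big(|\mu_kf-\mu_{k-1}P_kf|>2\varepsilon\mid\mathcal F_{k-1}\big)\le(2\varepsilon^{-1}+22\varepsilon^{-4})L_k.$$

**Proof.** Split each summand according to whether $a_k>1$. The centered sum of the large parts has conditional $L^1$ norm at most $2L_k$.

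For the small part $\xi=a_kf\mathbf 1\{a_k\le1\}$, we have $N\nu_k\xi\le m_{k-1}\le2$ and $N\nu_k\xi^4\le N\nu_k\xi^3\le L_k$. By Cauchy–Schwarz, $(N\nu_k\xi^2)^2\le2L_k$. The centered sum of the small parts therefore has fourth moment at most

$$16N\nu_k\xi^4+3(N\nu_k\xi^2)^2\le22L_k.$$

Apply Markov's inequality to both sums. ∎

The next lemma handles large overestimates. Its bound is uniform in the pinned weights, so no further moment of $W_j$ will be needed. Put $\phi(s)=\min(s,1/s)$, so that $\psi(s)=s\phi(s)$.

**Lemma 3.** *For all $y,y',r$, all $-1\le l\le T$ and all $\beta>0$,*

$$\sum_{N\ge2}\frac1N\,\mathbb E^{y,y',r}\big[\phi(\beta S_l/N^2);\,G_l\big]\le C.$$

**Proof.** Let $v_j$ be the sum of the weights $w_j$ of the pinned particles at level $j$. It is deterministic and does not depend on $N$. We have $S_j=S_{j-1}v_j/N+S_j'$. Define $D_{-1}=1$ and $D_j=1+D_{j-1}v_j/N$, so that

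$$D_l=\sum_{j=0}^{l+1}\ \prod_{i=j}^l\frac{v_i}N.$$

By (8), $\mathbb E[S_j;G_j]\le(v_j/N)\,\mathbb E[S_{j-1};G_{j-1}]+2$. Hence $\mathbb E[S_l;G_l]\le2D_l$.

On $G_l$, for each $0\le j\le l+1$,

$$S_l\ge S_{j-1}\prod_{i=j}^l\frac{v_i}N\ge\frac12\prod_{i=j}^l\frac{v_i}N,$$

so $D_l\le2(l+2)S_l$. Now use $\phi(\kappa s)\le(\kappa+\kappa^{-1})\phi(s)$ with $\kappa=S_l/D_l$. This gives

$$\mathbb E^{y,y',r}[\phi(\beta S_l/N^2);G_l]\le(2l+6)\,\phi(s_N),\qquad s_N=\beta D_l/N^2.$$

The sequence $N^2s_N$ is nonincreasing. Let $N_0$ be the first $N\ge2$ with $s_N\le1$. For $N\ge N_0$ we have $\phi(s_N)\le(N_0/N)^2$. For $2\le N<N_0$ we have $\phi(s_N)\le(N/(N_0-1))^2$. Each range contributes at most $1$ to $\sum_N\phi(s_N)/N$. ∎

**Lemma 4.** *For every $k$, $\sum_{N\ge2}N^{\theta-1}\mathbb E[L_k;G_{k-1}]\le C\,\mathbb E_\Pi\Lambda_T^\theta<\infty$.*

**Proof.** Finiteness follows from (4). Write $\Lambda=\Lambda_T(y)$. By (9),

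$$\mathbb E[L_k;G_{k-1}]\le\int\Pi(dy)\,\mathbb E^y[\psi(\Lambda S_{k-1}/N);G_{k-1}].$$

Fix $y$. The terms with $N\le\Lambda$ contribute at most $\Lambda^\theta/\theta$ to the weighted sum. For $N>\Lambda$ we have $N^{\theta-1}\le\Lambda^{\theta-1}$. It therefore suffices to prove

$$\sum_{N>\Lambda}\mathbb E^y[\psi(\Lambda S_{k-1}/N);G_{k-1}]\le C\Lambda. \tag{12}$$

Put $\lambda=\Lambda/N<1$. The pinned weights are at most $N$, so $S_{k-1}\le1+\sum_{j=0}^{k-1}S_j'$. Hence

$$\psi(\lambda S_{k-1})\le(k+1)\Big[\lambda^2+\sum_{j=0}^{k-1}\psi(\lambda S_j')\Big].$$

Given $\mathcal F_{j-1}$, the variable $S_j'$ is a sum of independent terms $\zeta_i=a_j(y_j^i)W_j(y_j^i)$, whose means add up to at most $2$ on $G_{j-1}$. Expanding the square in $\psi(\lambda S_j')\le(\sum_i\min(1,\lambda\zeta_i))^2$ gives

$$\mathbb E^y[\psi(\lambda S_j');G_{j-1}]\le4\lambda^2+\lambda\,\mathbb E^y\Big[\mu_j'\Big(W_j\,\phi\big(\Lambda w_jS_{j-1}/N^2\big)\Big);G_{j-1}\Big].$$

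On $G_{j-1}$ we have $a_r(y_r)\le m_r\le2$ for $r<j$. By (10), the last term is at most

$$\frac{2\Lambda}N\sum_{r=-1}^{j-1}\int\Pi(dy'\mid y_r)\,W_j(y')\,\mathbb E^{y,y',r}\big[\phi(\Lambda w_j(y')S_{j-1}/N^2);G_{j-1}\big].$$

Sum over $N$ inside the integral and apply Lemma 3 with $\beta=\Lambda w_j(y')$. Since $\int\Pi(dy'\mid y_r)W_j(y')=1$, the result is at most $C\Lambda$. Finally, $\sum_{N>\Lambda}\lambda^2\le2\Lambda$ and $G_{k-1}\subset G_{j-1}$, so (12) follows. ∎

We now show by induction on $k$ that

$$\sum_NN^{\theta-1}\Pr(|\mu_kf-\Pi f|>\varepsilon)<\infty\quad\text{for all bounded }f\text{ and }\varepsilon>0. \tag{13}$$

This is trivial for $k=-1$. Suppose it holds at all levels $l<k$. Apply it to $1$ and to $\min(W_l,\kappa)$, with $\kappa$ so large that the latter has $\Pi$-mean above $3/4$. This gives $\sum_NN^{\theta-1}\Pr(G_{k-1}^c)<\infty$. Lemmas 2 and 4, together with the induction hypothesis for $P_kf$, then give (13) at level $k$.

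Since $\hat Z_N=m_T$ and $\mathbb P_N(A)=\mu_T(X_T\in A)/m_T$, both (b) and (c) follow.

### A.5 Necessity in (II)

We show that a single particle carries most of the mass often enough, and that its descendants then distort the output. Two lemmas are needed.

**Lemma 5.** *There are $c>0$ and a finite family $\mathcal A$ of Borel sets with the following property. For every diffusion step $t$ and every $x$, some $A\in\mathcal A$ satisfies $\pi(x_0\in A\mid x_t=x)\ge\pi(A)+5c$.*

**Proof.** Let $B_0$ be the unit ball, and consider the $2d$ unit balls centered at $\pm\ell e_i$, where $\ell\ge2\sqrt d$. For $t\ge1$ put $z=x/\alpha_t$. Choose a ball $B$ whose center $\ell e$ satisfies $\langle e,z\rangle\le-|z|/\sqrt d$. For $v\in B$ and $v_0\in B_0$,

$$|z-v|^2-|z-v_0|^2\ge(\ell-1)^2-1+2|z|(\ell/\sqrt d-2)\ge(\ell-1)^2-1.$$

By Bayes' rule,

$$\pi(x_0\in B\mid x_t=x)\le\frac{\pi(B)}{\pi(B_0)}\exp\Big\{-\frac{\alpha_t^2}{2\sigma_t^2}\big[(\ell-1)^2-1\big]\Big\}.$$

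For large $\ell$ this is at most $\pi(B)/2$, for all $x$ and all $1\le t\le T$. For $t=0$, choose a ball not containing $x$. Let $\mathcal A$ consist of the complements of the $2d$ balls, and put $c=\min_B\pi(B)/10$. ∎

**Lemma 6.** *For each $l$, $\sup\{\Pr^y(S_l<1/2):\Lambda_l(y)\le N\}\to0$ as $N\to\infty$.*

**Proof.** We show by induction on $l$ that $\mathbb E^y(\Pi f-\mu_lf)_+\to0$, uniformly over these $y$, for every $0\le f\le1$. The case $l=-1$ is trivial.

Put $g=f\mathbf 1\{\rho_l\le\kappa\}$. By (5), $\mu_l'g$ has conditional mean $(1-1/N)\mu_{l-1}P_lg$ and conditional variance at most $\kappa S_{l-1}m_{l-1}/N$. Since $\mu_lf\ge\mu_l'g$, Cauchy–Schwarz and (11) give

$$\mathbb E^y(\Pi f-\mu_lf)_+\le\Pi(\rho_l>\kappa)+\frac1N+\mathbb E^y(\Pi g-\mu_{l-1}P_lg)_++2^l\sqrt{\kappa/N}.$$

Let $N\to\infty$ and then $\kappa\to\infty$. To finish, apply the conclusion to a rescaled truncation of $W_l$, chosen so that the truncation has mean above $3/4$. ∎

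Suppose now that (a) fails. Fix $b\ge1$ and put

$$K=2(b+2^{T+2})/c,\qquad R=2(T+1)/c,\qquad f_A=\mathbf 1_A(X_T)-\pi(A)-c.$$

For $A\in\mathcal A$ we have $|f_A|\le1$. Let $\mathcal B_N$ be the event that $\mu_T(f_A)>b$ for some $A\in\mathcal A$. On this event, $\hat Z_N>b$ and $\mathbb P_N(A)>\pi(A)+c$. We prove that

$$\sum_NN^{\theta-1}\Pr(\mathcal B_N)=\infty. \tag{14}$$

Because $\mathcal A$ is finite, this establishes the rest of (II).

**Choosing a level.** Let $\mathcal E_l=\{\rho_l\ge2K\Lambda_{l-1}\}$. At the first level with $\mathbb E_\Pi\rho_l^\theta=\infty$, (4) gives $\mathbb E_\Pi[\rho_l^\theta;\mathcal E_l]=\infty$. Let $k$ be the *last* level for which $\mathbb E_\Pi[\rho_k^\theta;\mathcal E_k]=\infty$, and put $\mathcal E_>=\bigcup_{l>k}\mathcal E_l$. For $l>k$ we have $\rho_k\le\rho_l$ on $\mathcal E_l$. Hence $\mathbb E_\Pi[\rho_k^\theta;\mathcal E_>]<\infty$.

Define

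$$H=\mathcal E_>^c\cap\{W_l\le R\text{ for all }l\ge k\},\qquad \mathcal E_*=\mathcal E_k\cap\{\Pi(H^c\mid\mathcal H_k)\le c\}.$$

By (3) and Markov's inequality, $\Pi(\max_{l\ge k}W_l>R\mid\mathcal H_k)\le c/2$. On $\mathcal E_k\setminus\mathcal E_*$ we therefore have $\Pi(\mathcal E_>\mid\mathcal H_k)>c/2$. It follows that

$$\mathbb E_\Pi[\rho_k^\theta;\mathcal E_k\setminus\mathcal E_*]\le\frac2c\,\mathbb E_\Pi[\rho_k^\theta;\mathcal E_>]<\infty,$$

and so $\mathbb E_\Pi[\rho_k^\theta;\mathcal E_*]=\infty$.

Put $J_N=\mathcal E_*\cap\{KN\le\rho_k\le2KN\}$, which belongs to $\mathcal H_k$. A path in $\mathcal E_*$ has $\rho_k\ge4K$. It thus lies in $J_N$ for at least $\rho_k/(4K)$ values of $N$, each at most $\rho_k/K$. Consequently,

$$\sum_NN^{\theta-1}\Pi(J_N)=\infty. \tag{15}$$

On $J_N$ we have $\Lambda_{k-1}\le N$. On $J_N\cap H$ we also have $\Lambda_k\le2KRN$ and $\Lambda_l\le2KR\Lambda_{l-1}$ for $l>k$. Thus

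$$\Lambda_T\le(2KR)^{T+1}N\quad\text{on }J_N\cap H. \tag{16}$$

**A dominant particle.** Call a level-$k$ particle *dominant* if its path is in $J_N$ and its mass $a=a_k(y_k^i)$ satisfies $ca\ge b+m_k-a$. Since $c<1$, there is at most one. Let $a_*$ be its mass, with $a_*=0$ if there is none. By (9),

$$\mathbb Ea_*=\int_{J_N}\Pi(dy)\,\Pr{}^y\big(cS_{k-1}\rho_k(y)/N\ge b+\mu_k'(1)\big).$$

For $y\in J_N$, (8) and (11) give $\mathbb E^y\mu_k'(1)\le2^T$. So $\mu_k'(1)\le2^{T+2}$ with probability at least $3/4$. By Lemma 6, $S_{k-1}\ge1/2$ with probability at least $3/4$ for all large $N$, uniformly in $y\in J_N$. By the choice of $K$, these two events together imply dominance. Hence

$$\mathbb Ea_*\ge\tfrac12\Pi(J_N)\quad\text{for all large }N. \tag{17}$$

**Its descendants.** Let $Y$ be the part of $\mu_T$ carried by descendants of the dominant particle whose paths lie in $H$. A particle counts as its own descendant, and $Y=0$ if none is dominant.

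Let $\mathcal F_k^-$ be the history just before the auxiliary variables of level $k$ are drawn. Dominance is $\mathcal F_k^-$-measurable. On $\{a_*>0\}$, let $A\in\mathcal A$ be the first set that satisfies Lemma 5 at the dominant particle's position. By (5), applied to each parent, the conditional mean of $Y$ given $\mathcal F_k^-$ is $a_*\Pi(\,\cdot\cap H\mid\mathcal H_k)$, evaluated at that particle. Therefore

$$\mathbb E[Y(f_A)\mid\mathcal F_k^-]\ge3ca_*,\qquad \mathbb E[m_T-Y(1)\mid\mathcal F_k^-]\le ca_*+m_k-a_*\le2ca_*-b.$$

Define $\Xi=Y(f_A)-(m_T-Y(1))-b$ on $\{a_*>0\}$, and $\Xi=0$ elsewhere. Then $\mathbb E\,\Xi\ge c\,\mathbb Ea_*$. Since $|f_A|\le1$, we have $\Xi\le Y(1)$, and $\Xi>0$ implies $\mu_T(f_A)>b$. Hence

$$c\,\mathbb Ea_*\le\mathbb E[Y(1);\mathcal B_N]\le\big(\mathbb E[Y(1)^2]\,\Pr(\mathcal B_N)\big)^{1/2}. \tag{18}$$

By (9), (11) and (16),

$$\mathbb E[Y(1)^2]\le\mathbb E[\mu_T(J_N\cap H)\,m_T]=\int_{J_N\cap H}\Pi(dy)\,\mathbb E^ym_T\le C'\,\Pi(J_N),$$

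where $C'$ does not depend on $N$. With (17) and (18), this gives $\Pr(\mathcal B_N)\ge c^2\Pi(J_N)/(4C')$ for all large $N$. Now (15) yields (14).

### A.6 Proof of (III)

The almost sure statements follow from (II) and (14) with $\theta=1$, by the two Borel–Cantelli lemmas.

Suppose all $V_k$ are finite. By (5),

$$\operatorname{Var}(m_k\mid\mathcal F_{k-1})=\frac{S_{k-1}}N\Big(\mu_{k-1}P_k\rho_k-\frac{m_{k-1}^2}{S_{k-1}}\Big).$$

Since $\mathbb ES_{k-1}=\mathbb Em_{k-1}=1$, Cauchy–Schwarz gives $\mathbb E[m_{k-1}^2/S_{k-1}]\ge1$. A second application gives $\mathbb E|m_k-m_{k-1}|\le\sqrt{(V_k-1)/N}$. Summing over $k$ proves (2).

Suppose instead that $V_k=\infty$. The Marcinkiewicz–Zygmund inequality [21, §10.3] states that $\mathbb E|\sum_i\xi_i|\ge c_0\,\mathbb E(\sum_i\xi_i^2)^{1/2}$ for independent, centered, integrable $\xi_i$, with a universal $c_0>0$. Apply it conditionally on $\mathcal F_{k-1}$. Since $(m_k)$ is a martingale, and a sum of squares is smallest about the sample mean,

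$$2\sqrt N\,\mathbb E|m_T-1|\ge\sqrt N\,\mathbb E|m_k-m_{k-1}|\ge c_0\,\mathbb E\bigg[S_{k-1}\Big\{\frac1N\sum_i\rho_k(y_k^i)^2-\Big(\frac1N\sum_i\rho_k(y_k^i)\Big)^2\Big\}^{1/2}\bigg].$$

We may evaluate the right side along nested runs. We have $\eta_k\rho_k=1$ and $\eta_k\rho_k^2=V_k=\infty$, so by (7) the integrand tends to infinity almost surely. Fatou's lemma completes the proof of Theorem 2. ∎

## B Comparison to general SMC

We give a two-step SMC model with finite asymptotic variance for which $\hat Z_N$ does not converge along independent runs.

Put $b_j=4^j$. An initial particle has type $j\ge1$ with probability $r_j=j^{-2}b_j^{-2}$, and then has weight $w=b_j^2$. Each of its children independently has weight $w'=b_j$ with probability $b_j^{-2}$, and weight $0$ otherwise. All remaining initial particles, and their children, have weight $1$.

The asymptotic variance is finite, since both $\mathbb E[w^2\,\mathbb E(w'\mid\text{type})^2]$ and $\mathbb E[w\,w'^2]$ are at most $1+\sum_jj^{-2}$.

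Fix $K\ge1$ and let $N\le b_j^{3/2}/K$. Then $Nr_j\le1/2$, so exactly one initial particle has type $j$ with probability at least $Nr_j/2$. Given this, Markov's inequality shows that the others have total weight at most $CN\le Cb_j^2$ with probability at least $1/2$, for an absolute constant $C$. The type-$j$ particle then has a child of weight $b_j$ with probability at least a constant times $Nb_j^{-2}$. This forces $\hat Z_N\ge b_j^3/N^2\ge K^2$.

Summing over these $N$ shows that $\sum_N\Pr(\hat Z_N\ge K^2)$ is at least a constant times $b_j^{1/2}/(K^3j^2)$ for all large $j$. The series is therefore infinite, and $\limsup_N\hat Z_N=\infty$ along independent runs.

## C Example details

We again take $Z=1$, and subscripts $t$ denote diffusion steps.

**Proof of Proposition 1.** With the default proposal, $\omega=\alpha_t^{-d}\tilde\pi$. Since $\tilde\pi$ is bounded, each AIS weight is at most a constant times $e^{-|v_1|^2/(2n\tau^2)}$. With probability at least $2^{-M}$, all $M$ initial draws satisfy $\langle v_1-x/\alpha_t,x\rangle\ge0$, and hence $|v_1|\ge|x|/\alpha_t$. So

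$$\mathbb E[\hat\pi_t^{-\theta}\mid x_t=x]\ge c_1\exp\Big\{\frac{\theta|x|^2}{2n\tau^2\alpha_t^2}\Big\}.$$

Restricting $x_0$ to the unit ball gives $\pi_t(x)\ge c_2\,e^{-(|x|+\alpha_t)^2/(2\sigma_t^2)}$.

Jensen's inequality gives $\int p\,(p/q)^\theta\ge1$ for any densities $p,q$. By (1), therefore,

$$\mathbb E_\Pi\rho_{t-1}^\theta\ge\mathbb E_\Pi W_t^{-\theta}=\int\pi_t(x)^{1+\theta}\,\mathbb E[\hat\pi_t^{-\theta}\mid x_t=x]\,dx.$$

The integral diverges when $\theta/(n\tau^2\alpha_t^2)>(1+\theta)/\sigma_t^2$, which is the hypothesis. ∎

**Proof of Proposition 2.** Put $\Sigma_t=\alpha_t^2\Sigma+\sigma_t^2I$, with $\Sigma_0=\Sigma$, and let $\bar\pi_t$ be the density of $\mathcal N(0,\Sigma_t)$.

For $t\ge1$ and $a\in\mathbb R$, set $I_a(x)=\int e^{ah(v)}q_0(v\mid x)\,dv$. The Gaussian $q_0$ has constant covariance and a mean linear in $x$. Gaussian integration bounds $\log I_a$ above by $C_\varepsilon+\varepsilon|x|^2$ for every $\varepsilon>0$, and $I_aI_{-a}\ge1$ gives the matching lower bound. Thus $\log I_a$ is subquadratic. Since $\pi_t\propto\bar\pi_tI_1$, so is $\log(\pi_t/\bar\pi_t)$. For $t=0$ this holds by hypothesis.

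Next, $\omega(v)$ is a constant multiple of $\bar\pi_t(x)e^{h(v)}$. By convexity,

$$\mathbb E[1/\hat\pi_t\mid x_t=x]\le\frac{C}{\bar\pi_t(x)}\,\frac1n\sum_{j=1}^n\mathbb E\,e^{-h(v_j)}.$$

For $F\ge0$, Cauchy–Schwarz and invariance give

$$q_{j-1}(K_jF)\le\chi_j\,q_j(F^2)^{1/2},\qquad \chi_j^2=\int\frac{q_{j-1}^2}{q_j}=\frac{I_{(j-2)/n}\,I_{j/n}}{I_{(j-1)/n}^2}.$$

Iterating this with Jensen's inequality bounds $\mathbb Ee^{-h(v_j)}$ by a finite product of powers of the functions $I_a$. Hence

$$\mathbb E[1/\hat\pi_t\mid x_t=x]\le C_\varepsilon\,e^{\varepsilon|x|^2}/\bar\pi_t(x)\quad\text{for every }\varepsilon>0. \tag{19}$$

The condition $\Sigma_T\prec2I$ gives $V_T=\int\pi_T^2/q<\infty$. For $t<T$,

$$V_t=\iint\pi_t(x)^2\,\pi(x'\mid x)^2\ \mathbb E_{u\sim q(\cdot\mid x')}\Big[\frac1{\hat\pi_{t+1}(x',u)\,q(x\mid x',u)}\Big]dx\,dx'.$$

Substitute $x'=\gamma x+\sqrt{1-\gamma^2}\,\zeta$, where $\gamma=\alpha_{t+1}/\alpha_t$. Put $\Delta=g_{t+1}^2\delta$ and $\Omega=1+|x|^2+|\zeta|^2$. The schedule gives $1-\gamma\le1-\gamma^2\le\Delta\le b_{\max}/T$, and we take $T\ge b_{\max}$.

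The proposal mean is $\bar x=x'+\Delta(x'/2+s_{t+1})$. Also $\Sigma_{t+1}-\Sigma_t=(1-\gamma^2)(I-\Sigma_t)$, and every $\Sigma_t$ is a convex combination of $\Sigma$ and $I$. Hence, for some $C=C(\Sigma,s_{\max})$ and all $u$,

$$\frac{|x-\bar x|^2}{\Delta}\le|\zeta|^2+C\sqrt\Delta\,\Omega,\qquad x'^\top\Sigma_{t+1}^{-1}x'\le x^\top\Sigma_t^{-1}x+C\sqrt\Delta\,\Omega.$$

Together with (19), this bounds the integrand, for every $\varepsilon>0$, by a constant times

$$\exp\Big\{-\tfrac12x^\top\Sigma_t^{-1}x-\tfrac12|\zeta|^2+(C\sqrt\Delta+\varepsilon)\Omega\Big\}.$$

This function is integrable for small $\varepsilon$ as soon as $C\sqrt{b_{\max}/T}<1/(2\max(1,\|\Sigma\|))$. ∎
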